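# The Metric Distortion of Coarse Majority Margins: Between C1 and C2 Maximal Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of alternatives is unbounded, the optimal metric distortion of randomized social choice functions (RSCFs) is $4$ if they only see who wins each pairwise comparison, and $3$ if they see the exact majority margins. We ask how precisely the margins have to be known. Firstly, we show that maximal lotteries keep a metric distortion of $3$ if each normalized margin $w\geq 0$ is replaced by an arbitrary number between $w$ and $\min\{2w,1\}$, and that the factor $2$ is best possible. As a consequence, we determine which concave members of Fishburn's family of maximal lottery rules have a metric distortion of $3$. Secondly, we study RSCFs that only learn which of $k$ fixed quotas, such as a three-fifths or a two-thirds majority, are met in each comparison. We prove that the optimal metric distortion under the best choice of $k$ quotas is $3+\Theta(3^{-k})$.

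## 1 Introduction

Groups often summarize a vote between two options very coarsely: a motion fails, passes, or passes with some qualified majority. Social choice theory mostly considers two extreme forms of such summaries. A *randomized social choice function (RSCF)*, which maps the voters' rankings to a lottery over the alternatives, is *majoritarian* if it only depends on the winner of each pairwise comparison. It is *pairwise* if it may also use the exact margins.

The value of this information can be measured by the *metric distortion* (Anshelevich et al., 2018). Here, voters and alternatives lie in an unknown metric space and voters rank the alternatives by distance. An RSCF is judged by the worst-case ratio between its expected social cost and the optimal one. Frank and Lederer (2024) showed that the best majoritarian RSCFs have a metric distortion of $4$, which is attained by C1 maximal lotteries. For pairwise RSCFs the optimum is $3$, which is attained by C2 maximal lotteries (Goel et al., 2017; Charikar et al., 2024). Both rules solve a zero-sum game. They differ only in whether the payoffs are the margins or their signs. It is thus natural to ask which part of the margins accounts for the gap between $4$ and $3$.

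**Our Contribution.** We show that the order of magnitude of the margins suffices. All our bounds refer to an unbounded number of alternatives (see Table 1).

Firstly, we prove that maximal lotteries have a metric distortion of at most $3$ even if each normalized margin $w\geq0$ is replaced by any value in $[w,\min\{2w,1\}]$, chosen separately for each pair (Theorem 1). The factor $2$ cannot be increased. We apply this to the rules of Fishburn (1984), which pass the margins through an odd, non-decreasing function $\tau$. If $\tau(1)=1$ and $\tau$ is concave on $[0,1]$, such a rule has a metric distortion of $3$ if and only if $\tau(w)\leq 2w$ on $[0,1]$ (Theorem 2).

Secondly, we study RSCFs that only learn which of $k$ fixed quotas are met in each comparison. We compute their optimal metric distortion exactly when all quotas exceed $\frac12$ and the required margins at most double from one quota to the next, up to unanimity (Theorem 3). We then show that the best $k$ quotas yield a metric distortion of $3+\Theta(3^{-k})$ (Theorem 4). Hence, $\log_3(1/\varepsilon)\pm O(1)$ quotas are necessary and sufficient for a metric distortion of $3+\varepsilon$.

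| Information on each pair | Optimal metric distortion of RSCFs |
|---|---|
| Majority relation | $4$ (Frank and Lederer, 2024) |
| The $k$ quotas $\frac12+2^{-i}$, $2\leq i\leq k+1$ | $3+\frac{4}{2^k-1}$ (**Theorem 3**) |
| The best $k$ quotas | $3+\Theta(3^{-k})$ (**Theorem 4**) |
| Margin rounded up to a power of two | $3$ (**Theorem 1**) |
| Exact margin | $3$ (Goel et al., 2017; Charikar et al., 2024) |

*Table 1: The optimal metric distortion for various summaries of the pairwise comparisons.*

**Related Work.** The closest results are the first and last rows of Table 1. Kizilkaya et al. (2026) sharpened the majoritarian upper bound to $4-\frac1m$ for $m$ alternatives. They also analyzed lotteries based on a single supermajority relation, but for percentile objectives instead of the social cost. Cai et al. (2026b) showed that approximate equilibria supported within an exact C2 maximal lottery have a metric distortion close to $3$. Their result approximates the lottery and needs the exact game, whereas we change the game. Brandl et al. (2022) compared Fishburn's rules axiomatically and experimentally.

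For deterministic rules, Munagala and Wang (2019) obtained $2+\sqrt5$ by comparing pairwise supports with thresholds given by the golden ratio. Kempe (2020) limits the information sent by each voter rather than the precision of the tally. With access to the full rankings, the optimal metric distortion of RSCFs lies between $2.112$ and $2.125$ (Charikar and Ramakrishnan, 2022; Cai et al., 2026a).

Our proofs use the biased metrics of Charikar and Ramakrishnan (2022) and the integration over level sets of Charikar et al. (2024). Bounding costs via an intermediate alternative is familiar from work on the uncovered set and its weighted variants (Anshelevich et al., 2018; Munagala and Wang, 2019; Charikar et al., 2025). We draw this alternative at random from a reweighted maximal lottery. Our lower bound for $k$ quotas extends the symmetry argument of Frank and Lederer (2024). It uses iterated three-cycles, as do Kizilkaya et al. (2026).

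## 2 Model

A *profile* $R$ consists of a set $V$ of $n$ voters, a finite set $X$ of alternatives, and a strict ranking $\succ_v$ of $X$ for each voter $v$. We write $x\succeq_v y$ if $x\succ_v y$ or $x=y$. Let $n_{xy}$ be the number of voters with $x\succ_v y$. The *margin* of $x$ against $y$ is $w_{xy}=(n_{xy}-n_{yx})/n$. Thus, for $x\neq y$, a fraction $(1+w_{xy})/2$ of the voters prefers $x$ to $y$. For a real number $u$, we set $u^+=\max\{u,0\}$ and $u^-=\max\{-u,0\}$.

### 2.1 Randomized Social Choice Functions

A *lottery* $p$ is a probability distribution over $X$, and an RSCF maps each profile to a lottery. Given a skew-symmetric matrix $M\in\mathbb R^{X\times X}$, we call $p$ *$M$-maximal* if
$$\sum_{x\in X}p(x)M_{xy}\geq 0\quad\text{for all } y\in X.\tag{1}$$
Such a lottery exists by the minimax theorem. By skew-symmetry, (1) is an equality whenever $p(y)>0$. Summing these equalities over $y\notin A$ with weights $p(y)$ gives
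$$\sum_{x\in A,\;y\notin A}p(x)p(y)M_{xy}=0\quad\text{for all }A\subseteq X.\tag{2}$$

**$\tau$-ML rules.** Let $\tau:[-1,1]\to[-1,1]$ be odd and non-decreasing. A *$\tau$-ML rule* always returns an $M$-maximal lottery for $M_{xy}=\tau(w_{xy})$. The sign function yields C1 maximal lotteries and the identity yields C2 maximal lotteries.

**$Q$-majoritarian RSCFs.** A *quota* is a number $q\in[\frac12,1]$, and its *threshold* is $2q-1$. The *$q$-majority relation* consists of the pairs $(x,y)$ of distinct alternatives with $n_{xy}\geq qn$, or equivalently $w_{xy}\geq 2q-1$. For a set $Q$ of quotas, an RSCF is *$Q$-majoritarian* if it only depends on $X$ and the $q$-majority relations for $q\in Q$.

### 2.2 Metric Distortion

A (pseudo)metric $d$ on $V\cup X$ is *consistent* with $R$ if $x\succ_v y$ implies $d(v,x)\leq d(v,y)$. We normalize social costs by setting $sc(x)=\frac1n\sum_v d(v,x)$ and $sc(p)=\sum_x p(x)sc(x)$. The *metric distortion* $\mathit{dist}(p,R)$ is the supremum of $sc(p)/\min_x sc(x)$ over all consistent metrics, where $0/0=1$. For an RSCF $f$, we let $\mathit{dist}(f)=\sup_R\mathit{dist}(f(R),R)$.

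Finally, $D(Q)$ is the infimum of $\mathit{dist}(f)$ over all $Q$-majoritarian RSCFs, and $D_k=\inf_{|Q|\leq k}D(Q)$. In this notation, Frank and Lederer (2024) proved that $D(\{\frac12\})=4$.

## 3 Analysis of $\tau$-ML Rules

We first express social costs in terms of margins. Fix a profile, a lottery $p$, and an alternative $x^*$. A *cut* is a partition $(I,J)$ of $X$ with $x^*\in I$ and $p(J)>0$. Given a cut and a skew-symmetric matrix $M$, we define
$$K_z=\begin{cases}\max_{i\in I}M_{zi}&\text{if }z\in J,\\ \max_{j\in J}\max\{M_{jz},M_{jx^*}\}&\text{if }z\in I.\end{cases}$$
If $p$ is $M$-maximal, then
$$\sum_{z\in J}p(z)K_z\geq0\qquad\text{and}\qquad\sum_{z\in I}p(z)K_z\geq 0.\tag{3}$$
For $p(I)>0$, both inequalities follow from (2) because a maximum is at least an average. For $p(I)=0$, the first follows from (1) with $y=x^*$ and the second is trivial.

Next, fix a consistent metric $d$. If $d(x,x^*)=0$ whenever $p(x)>0$, then $sc(p)=sc(x^*)$. We disregard this case and scale $d$ so that $\max\{d(x,x^*):p(x)>0\}=1$. Let $t(x)=\min\{d(x,x^*),1\}$. Every *level* $s\in[0,1)$ defines a cut by $I_s=\{x:t(x)\leq s\}$ and $J_s=X\setminus I_s$. We write $H_z(s)$ for the value $K_z$ of this cut with respect to the true margins $M=w$. Moreover, we set
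$$\rho_v=\max_{x\succeq_v y}\big(t(x)-t(y)\big),\qquad P=\frac2n\sum_{v\in V}\rho_v,\qquad L=\int_0^1\sum_{z\in J_s}p(z)\big(1-H_z(s)\big)\,ds.$$

**Proposition 1.** *The following claims are true.*

1. *If $L\leq\lambda P$ for some $\lambda\geq0$, then $sc(p)\leq(1+2\lambda)\,sc(x^*)$.*
2. *For every $z\in X$, it holds that $P\geq\int_0^1(1+H_z(s))\,ds$.*

*Proof.* Let $g_v(z)=\min\{t(y):z\succeq_v y\}$.

**Claim (1):** If $x\succeq_v y$, then
$$d(x,x^*)\leq d(v,y)+d(v,x^*)\leq d(y,x^*)+2d(v,x^*).$$
Hence $\rho_v\leq2d(v,x^*)$, so $sc(x^*)\geq P/4$.

Next, $z\succeq_v y$ implies $d(v,z)\leq d(v,x^*)+d(y,x^*)$. Thus $d(v,z)-d(v,x^*)\leq g_v(z)$ whenever $p(z)>0$. Now, $g_v(z)>s$ requires that $z\in J_s$ and that $v$ prefers all of $I_s$ to $z$. This holds for at most a fraction $(1-H_z(s))/2$ of the voters. Integrating over $s$ gives $sc(p)-sc(x^*)\leq L/2$, and the claim follows.

**Claim (2):** Let $G_v=\max\{t(y):y\succeq_v z\text{ or }y\succeq_v x^*\}$. Whichever condition the maximizer satisfies, we have $\rho_v\geq G_v-g_v(z)$. Moreover, $g_v(z)\leq t(z)\leq G_v$.

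If $z\in J_s$, then $g_v(z)\leq s<G_v$ holds for every voter who prefers $z$ to some $i\in I_s$. If $z\in I_s$, it holds for every voter who prefers some $j\in J_s$ to $z$ or to $x^*$. In both cases, these are at least a fraction $(1+H_z(s))/2$ of the voters. Integrating over $s$ proves the claim. ∎

For a C2 maximal lottery, (3) gives $L\leq1$, and averaging Claim (2) over $z\sim p$ gives $P\geq1$. This recovers the bound of Charikar et al. (2024). With inflated margins, we instead average over a lottery that favors the alternatives beating $x^*$. The function $\varphi$ below returns the smallest margin that an entry of $M$ can stand for.

**Lemma 1.** *Let $M$ be skew-symmetric with entries in $[-1,1]$, let $p$ be $M$-maximal, and let $\varphi(u)=\min\{u,u/2\}$. For every $x^*\in X$, there is a lottery $\sigma$ such that every cut $(I,J)$ satisfies*
$$\sum_{z\in J}p(z)\big(1-\varphi(K_z)\big)\leq\sum_{z\in X}\sigma(z)\big(1+\varphi(K_z)\big).$$

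The proof is in Appendix A. Our first theorem also allows small margins to be ignored, which we will use in Section 4.

**Theorem 1.** *Let $R$ be a profile, $\varepsilon\in[0,1)$, and $M$ a skew-symmetric matrix. Suppose that every pair with $w_{xy}\geq0$ satisfies*

1. *$w_{xy}\leq M_{xy}\leq\min\{2w_{xy},1\}$, or*
2. *$w_{xy}\leq\varepsilon$ and $M_{xy}=0$.*

*Then every $M$-maximal lottery $p$ satisfies $\mathit{dist}(p,R)\leq\frac{3+\varepsilon}{1-\varepsilon}$. In particular, $\mathit{dist}(p,R)\leq3$ if the first condition always holds.*

*Proof.* Under the first condition, $w_{xy}\geq\varphi(M_{xy})$ and $w_{yx}\geq\varphi(M_{yx})$. Under the second, $|w_{xy}|\leq\varepsilon$ and $\varphi(M_{xy})=\varphi(M_{yx})=0$. All ordered pairs therefore satisfy
$$1-w_{xy}\leq(1+\varepsilon)\big(1-\varphi(M_{xy})\big)\quad\text{and}\quad1+w_{xy}\geq(1-\varepsilon)\big(1+\varphi(M_{xy})\big).$$
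Fix $d$ and $x^*$, and let $K_z(s)$ be the value $K_z$ of the cut $(I_s,J_s)$ with respect to $M$. The pair attaining $K_z(s)$ has a true margin of at most $H_z(s)$. So both inequalities also hold with $H_z(s)$ and $K_z(s)$ in place of $w_{xy}$ and $M_{xy}$. Lemma 1 and Claim (2) of Proposition 1 now yield
$$L\leq(1+\varepsilon)\int_0^1\sum_{z}\sigma(z)\big(1+\varphi(K_z(s))\big)\,ds\leq\frac{1+\varepsilon}{1-\varepsilon}\sum_z\sigma(z)\int_0^1\big(1+H_z(s)\big)\,ds\leq\frac{1+\varepsilon}{1-\varepsilon}P.$$
Claim (1) of Proposition 1 completes the proof. ∎

For our lower bounds, we use a metric $d_{x^*}$ of Charikar and Ramakrishnan (2022). A voter who top-ranks $x^*$ has distance $0$ to $x^*$ and distance $2$ to all other alternatives. Every other voter has distance $1$ to $x^*$ and to all alternatives above it, and distance $3$ to the rest. These distances respect the rankings. They extend to a metric because $d(v,x)\leq d(v,y)+d(u,y)+d(u,x)$ for all voters $u,v$ and alternatives $x,y$. Indeed, $d(v,x)\leq d(v,y)$ if $x=x^*$, and otherwise $d(v,x)-d(v,y)\leq2\leq d(u,y)+d(u,x)$.

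We also need a tournament on $Y=\mathbb Z_3^\nu$. We write $x\to y$ if $y_i=x_i+1$ in the first coordinate $i$ where $x$ and $y$ differ. Every alternative beats exactly half of the others. For $c\in\mathbb Z_3$, consider the lexicographic ranking of $Y$ induced by $c\succ c+1\succ c+2$. If $x\to y$, exactly two of these three rankings put $x$ above $y$.

**Lemma 2.** *Let $X=Y\cup\{x^*\}$, where $x^*$ may or may not belong to $Y$, and let $(A,B)$ partition $X\setminus\{x^*\}$. For all rational $a,b>0$ with $4a+b\leq1$, there is a profile with the following properties.*

1. *$w_{xy}=a$ for all $x,y\neq x^*$ with $x\to y$. Moreover, $w_{xx^*}=a$ for $x\in A$ and $w_{x^*x}=b$ for $x\in B$.*
2. *Under $d_{x^*}$, the ratio $sc(x)/sc(x^*)$ is $\frac{3-a}{1+a}$ for $x\in A$ and $\frac{3+a+2b}{1+a}$ for $x\in B$.*

*Proof.* We first rank $X\setminus\{x^*\}$. Fix a ranking that puts $A$ above $B$. A first group, making up a fraction $\frac{a+b}2$ of the voters, reports this ranking, and an equally large group reports its reverse. Each of the three lexicographic rankings is reported by a fraction $a$. The remaining fraction $1-4a-b$ is split equally between two opposite rankings. Only the lexicographic rankings do not cancel out, so these margins are as claimed.

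The first group inserts $x^*$ between $A$ and $B$. The other voters are divided into two parts, making up fractions $\frac{1-a}2$ and $\frac{1-b}2$ of the electorate, who rank $x^*$ first and last, respectively. This gives the margins of $x^*$. Finally, $sc(x^*)=\frac{1+a}2$, while $sc(x)=(1-a)+\frac{1+a}2$ for $x\in A$ and $sc(x)=(1-a)+\frac{3(a+b)}2+\frac{1-b}2$ for $x\in B$. ∎

**Theorem 2.** *Let $\tau$ be odd and non-decreasing with $\tau(1)=1$, and let $f$ be a $\tau$-ML rule.*

1. *If $w\leq\tau(w)\leq2w$ for all $w\in[0,1]$, then $\mathit{dist}(f)=3$.*
2. *If $\limsup_{w\downarrow0}\tau(w)/w>2$, then $\mathit{dist}(f)>3$.*

*In particular, if $\tau$ is concave on $[0,1]$, then $\mathit{dist}(f)=3$ if and only if $\tau(w)\leq2w$ for all $w\in[0,1]$.*

*Proof.* **Claim (1):** Theorem 1 gives the upper bound. For the lower bound, take two alternatives with $w_{xx^*}=a>0$. Then $f$ chooses $x$ with certainty. The cost ratio under $d_{x^*}$ is $\frac{3-a}{1+a}$, which tends to $3$ as $a\to0$.

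**Claim (2):** As $\tau$ is monotone, there are $c>2$ and arbitrarily small rational $a>0$ with $\tau(a)\geq ca$. For sufficiently small such $a$ and large $\nu$, we can choose $B\subseteq Y$ so that $\pi=|B|/|Y|$ satisfies
$$\frac{2a}{1-3a}<\pi<\frac{ca}{1+ca}.$$
Apply Lemma 2 with $x^*\notin Y$ and $b=1-4a$. The uniform lottery on $Y$ has payoff $0$ against every $y\in Y$. Its payoff against $x^*$ is at least $(1-\pi)ca-\pi>0$. Hence every maximal lottery puts probability $0$ on $x^*$ and is maximal for the tournament on $Y$. A tournament has a unique maximal lottery (Laffond et al., 1993), so $f$ returns the uniform lottery on $Y$. Its cost ratio is
$$\frac{3-a+2\pi(1-3a)}{1+a}>\frac{3+3a}{1+a}=3.$$

Finally, if $\tau$ is concave, then $\tau(w)/w$ is non-increasing on $(0,1]$ and thus at least $1$. So exactly one of the two claims applies. ∎

**Remark 1.** The function $\tau(w)=\min\{cw,1\}$ on $[0,1]$ shows that Theorem 1 fails for every factor $c>2$. In other words, all majorities of at least three quarters may be treated like a three-quarters majority at no loss. Capping the majorities at any lower level increases the metric distortion.

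**Remark 2.** Rounding every positive margin up to a power of two satisfies the first condition of Theorem 1. With $n$ voters, $O(\log\log n)$ bits per pair thus suffice for a metric distortion of $3$.

## 4 Analysis of $Q$-Majoritarian RSCFs

We now turn to finitely many quotas. If they are spaced closely enough, Theorem 1 is tight and only the smallest quota matters.

**Theorem 3.** *Let $Q=\{q_1,\dots,q_k\}$ with $\frac12<q_1<\dots<q_k<1$. Set $\theta_i=2q_i-1$ and $\theta_{k+1}=1$. If $\theta_{i+1}\leq2\theta_i$ for all $i\leq k$, then $D(Q)=\frac{1+q_1}{1-q_1}$.*

*Proof.* Let $\tau$ be the odd function with $\tau=0$ on $[0,\theta_1)$, $\tau=\theta_{i+1}$ on $[\theta_i,\theta_{i+1})$, and $\tau(1)=1$. The matrix $(\tau(w_{xy}))$ is determined by the $q$-majority relations, so there is a $Q$-majoritarian $\tau$-ML rule. Theorem 1 with $\varepsilon=\theta_1$ gives the upper bound.

For the lower bound, consider a $Q$-majoritarian RSCF. Let $p$ be its lottery for $m$ alternatives when all these relations are empty, and pick $x^*$ with $p(x^*)\leq\frac1m$. Let a rational fraction $q\in(\frac12,q_1)$ of the voters rank $x^*$ first, and let the others rank it last. Half of all voters order the other alternatives in one way and half in the reverse way. All relations are then empty. Under $d_{x^*}$, we have $sc(x^*)=1-q$ and $sc(x)=1+q$ for $x\neq x^*$. The bound follows by letting $m\to\infty$ and $q\to q_1$. ∎

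For arbitrary quotas, every gap between thresholds gives a lower bound. The case $a=0$, $b=1$ below is the lower bound of Frank and Lederer (2024).

**Proposition 2.** *Let $0\leq a<b$ and $4a+b\leq1$. If no quota in $Q$ has its threshold in $(a,b)$, then $D(Q)\geq\frac{3+b}{1+a}$.*

*Proof.* By shrinking the interval slightly and taking a limit, we may assume that $a$ and $b$ are positive rationals and that no threshold lies in $[a,b]$. For each $x^*\in Y$, apply Lemma 2 with $A=\{x:x\to x^*\}$ and $B=\{x:x^*\to x\}$. In all these $m=3^\nu$ profiles, $x\to y$ implies $w_{xy}\in\{a,b\}$. A $Q$-majoritarian RSCF hence returns the same lottery for all of them.

Each alternative is $x^*$ in one profile, lies in $A$ in $\frac{m-1}2$ profiles, and lies in $B$ in the rest. The average cost ratio of any fixed lottery is therefore $\frac1m+\frac{m-1}m\cdot\frac{3+b}{1+a}$. We now let $\nu\to\infty$. ∎

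This bound exceeds $3$ only if $b>3a$. It thus leaves room for thresholds that triple, whereas those of Theorem 3 only double. Our last theorem shows that tripling is asymptotically possible.

**Theorem 4.** *There is a constant $C$ such that $3+\frac1{10}\cdot3^{-k}\leq D_k\leq3+C\cdot3^{-k}$ for all $k\geq1$.*

*Proof.* We prove the lower bound here and outline the upper bound, whose full proof is in Appendix B.

**Lower bound:** Suppose that $|Q|\leq k$ and $D(Q)\leq3+\varepsilon$ for $\varepsilon=3^{-k}/10$. Let $0=u_0<\dots<u_j=\frac15$ consist of $0$, $\frac15$, and the thresholds between them, so that $j\leq k+1$. Proposition 2 gives $u_{i+1}\leq(3+\varepsilon)u_i+\varepsilon$. We obtain the contradiction
$$\frac15\leq\varepsilon\sum_{i=0}^k(3+\varepsilon)^i\leq\frac32\,\varepsilon\,(3+\varepsilon)^k\leq\frac3{20}\exp\Big(\frac{k\,3^{-k}}{30}\Big)<\frac15.$$

**Upper bound (outline):** We use a step function $\tau$ whose small thresholds grow by a factor just below $3$, while its values grow by a factor of $4$. This steeper growth compensates for the wider steps. However, it lets a few unlikely alternatives that are close to $x^*$ and beat it by large margins dominate inequality (1). We therefore apply (3) at a level where such alternatives contribute little. ∎

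**Remark 3.** The constant $C$ from our proof is very large, so Theorem 3 gives better explicit bounds for moderate $k$. We do not know the exact values of $D_k$. Proposition 2 shows that $D(\{\frac12,\frac23\})\geq\frac{10}3$, and we do not know whether this is tight.

## 5 Conclusion

We asked how precisely majority margins must be known to lower the metric distortion of RSCFs from $4$ to $3$. Overestimating them by up to a factor of two (and to at most $1$) costs maximal lotteries nothing in the worst case, and this factor is sharp. No finite set of quotas achieves a metric distortion of $3$, but the best $k$ quotas come within $\Theta(3^{-k})$ of it. All our upper bounds are attained by maximal lotteries of suitably modified margins. It remains open to find the best quotas for small $k$, and to characterize the non-concave functions $\tau$ that yield a metric distortion of $3$.

## A Proof of Lemma 1

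Let $Z=\{z:M_{zx^*}\geq0\}$ and $\zeta=p(Z)$, which is positive by (1). We define
$$\sigma(z)=\frac{3-\zeta}{1+\zeta}\,p(z)\ \text{ for }z\in Z,\qquad\sigma(z)=\frac{1-\zeta}{1+\zeta}\,p(z)\ \text{ for }z\notin Z.$$
This is a lottery because $\zeta(3-\zeta)+(1-\zeta)^2=1+\zeta$.

Fix a cut and set $\alpha=p(I)$ and $\beta=p(J)=1-\alpha$. For $A\subseteq X$, let $\Phi(A)=\sum_{z\in A}p(z)\varphi(K_z)$ and $N(A)=\sum_{z\in A}p(z)K_z^-$. After multiplication by $1+\zeta$, the lemma states that
$$\Delta:=(1+\zeta)\alpha+2\Phi(J)+2\Phi(Z)+(1-\zeta)\Phi(I)\geq0.$$
We will use that $2\varphi(u)=u-u^-$ and that $K_z\geq M_{zx^*}$ for $z\in J$.

**Case 1: $Z\cap J\neq\emptyset$.** Then $K_z\geq0$ for all $z\in I$, so $\Phi(I)\geq0$ and $\Phi(Z)\geq\Phi(Z\cap J)$. For $z\in J\cap Z$, we have $4\varphi(K_z)=2K_z\geq K_z+M_{zx^*}$. For $z\in J\setminus Z$, we have $2\varphi(K_z)=K_z-K_z^-\geq K_z+M_{zx^*}$. By (3) and (1),
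$$2\Phi(J)+2\Phi(Z\cap J)\geq\sum_{z\in J}p(z)M_{zx^*}\geq-\sum_{z\in I}p(z)M_{zx^*}\geq-\alpha.$$
Hence $\Delta\geq0$.

**Case 2: $Z\subseteq I$.** Now $0<\zeta\leq\alpha$. By (3), $2\Phi(J)\geq-N(J)$ and $2\Phi(I)\geq-N(I)$. Since also $\Phi(Z)\geq-N(Z)$, we get
$$\Delta\geq(1+\zeta)\alpha-N(J)-2N(Z)-\tfrac12N(I).\tag{4}$$

We first bound these terms by means of $x^*$. It holds that $M_{x^*j}>0$ for all $j\in J$, and (1) gives $\sum_{j\in J}p(j)M_{x^*j}\leq\zeta$. Moreover, $K_j^-\leq M_{x^*j}$ for $j\in J$, and $K_z^-\leq\min_{j\in J}M_{x^*j}\leq\min\{1,\zeta/\beta\}$ for $z\in I$. Thus,
$$N(J)\leq\zeta\qquad\text{and}\qquad N(Z)\leq\min\{\zeta,\zeta^2/\beta\}.\tag{5}$$

Next, let $A=\{z\in I:K_z<0\}$, so that $\beta N(I)\leq\sum_{z\in A,\,j\in J}p(z)p(j)M_{zj}$. By (2) for the set $A$, the right-hand side is at most $p(A)(\alpha-p(A))\leq\alpha^2/4$. By (2) for the set $I$, it is at most $\beta(\alpha-p(A))$. Together with $N(I)\leq p(A)$, the latter gives $N(I)\leq\alpha/2$. In the same way, (2) for the set $\{z\in J:K_z<0\}$ yields $\alpha N(J)\leq\beta^2/4$. In summary,
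$$N(Z)\leq N(I)\leq\bar N:=\min\Big\{\frac\alpha2,\frac{\alpha^2}{4\beta}\Big\}\qquad\text{and}\qquad N(J)\leq\frac{\beta^2}{4\alpha}.\tag{6}$$

If $\alpha\leq\frac38$, then (4)–(6) show that
$$\Delta\geq\alpha-\zeta\beta-\frac{5\alpha^2}{8\beta}\geq\alpha^2-\frac{5\alpha^2}{8\beta}\geq0.$$

So suppose that $\alpha\geq\frac38$. The geometric mean of the bounds $\zeta^2/\beta$ and $\alpha^2/(4\beta)$ is $\zeta\alpha/(2\beta)$. Hence $N(Z)\leq\min\{\zeta,\frac{\zeta\alpha}{2\beta}\}=\frac{2\zeta}\alpha\bar N$. For $c=\min\{1,2\zeta/\alpha\}$, we thus have $N(Z)\leq c\bar N$ and $\zeta\alpha\geq c\alpha^2/2$. Since $\bar N\geq\alpha^2/4$, this implies $2N(Z)-\zeta\alpha\leq2\bar N-\alpha^2/2$. Therefore,
$$\Delta\geq\psi(\alpha):=\alpha+\frac{\alpha^2}2-\frac{\beta^2}{4\alpha}-\frac52\bar N.$$
On $[\frac38,\frac23]$, we have $\bar N=\frac{\alpha^2}{4\beta}$ and $\psi''(\alpha)=1-\frac1{2\alpha^3}-\frac5{4\beta^3}<0$. As $\psi(\frac38)=\frac{17}{384}$ and $\psi(\frac23)=\frac1{72}$, the function $\psi$ is positive on this interval. On $[\frac23,1)$, it equals $\frac{\alpha^2}2-\frac\alpha4-\frac{\beta^2}{4\alpha}$, which is increasing. Thus $\Delta\geq0$ in all cases. ∎

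## B Proof of the Upper Bound in Theorem 4

We first construct the step function. Let $\bar u=20^{-25}$ and write $\hat u=u-u^{26/25}$. On $[0,\bar u]$, the map $u\mapsto\hat u$ is increasing and $\hat u\geq0.95u$.

**Lemma 3.** *For every $\eta\in(0,\bar u]$, there is a constant $c_\eta$ with the following property. For every $\theta\in(0,\eta/3)$, there are thresholds $\theta=\theta_1<\dots<\theta_k<1$ with $k\leq\log_3(1/\theta)+c_\eta$, and an odd, non-decreasing function $\tau$, such that:*

1. *$\tau$ is $0$ on $[0,\theta)$ and constant on each $[\theta_i,\theta_{i+1})$ and on $[\theta_k,1]$.*
2. *$w-\eta\leq\tau(w)\leq w$ on $[0,1]$, and $\tau(w)\geq\frac12w^{4/3}$ on $[\theta,1]$.*
3. *For every $u\in[\theta,\bar u]$, there is $\mu\in[0,4u^{-1/3}]$ with $-w\leq\hat u+\theta-\mu\tau(w)$ for all $w\in[-1,u]$.*

*Proof.* Set $\theta_{i+1}=\theta_i+2\hat\theta_i$ as long as $\theta_i<\eta/3$. Let $\ell$ be the first index with $\theta_\ell\geq\eta/3$, and note that $\theta_\ell<\eta$. From there on, add $\eta/4$ in each step while the thresholds stay below $1$, and put $\theta_{k+1}=1$. The value of $\tau$ on the $i$-th step is $\tau_i=\theta_i$ for $i\geq\ell$ and $\tau_i=4^{i-\ell}\theta_\ell$ for $1\leq i<\ell$. Together with Claim (1) and oddness, this defines $\tau$.

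For $i<\ell$, we have $\theta_{i+1}/\theta_i=3(1-\frac23\theta_i^{1/25})\in[2.9,3]$. For $i\geq\ell$, we have $\theta_{i+1}\leq\frac74\theta_i$. Thus $\tau_i/\theta_i$ is non-decreasing in $i$ and at most $1$. Since the first thresholds grow geometrically, $\sum_{i<\ell}\theta_i^{1/25}$ is bounded by an absolute constant. Hence $1\geq\theta_\ell=\Omega(3^\ell\theta)$. As $k\leq\ell+4/\eta$, the bound on $k$ follows.

**Claim (2):** The bounds $w-\eta\leq\tau(w)\leq w$ are immediate, and $\tau(w)\geq\frac47w$ for $w\geq\theta_\ell$. Let $w\in[\theta_j,\theta_{j+1})$ with $j<\ell$. Then $w\leq2.9^{\,j+1-\ell}\theta_\ell$. Since $2.9^{4/3}>4$, we get $w^{4/3}\leq4\theta_\ell^{1/3}\tau_j\leq\tau_j$.

**Claim (3):** Let $\theta_i\leq u<\theta_{i+1}$ and $\mu=(\theta_i+\hat\theta_i)/\tau_i$. Then $1.95\leq\mu\leq2u/\tau(u)\leq4u^{-1/3}$ and $\hat\theta_i\leq\hat u$. The inequality is clear for $|w|<\theta$. If $w\in[\theta_j,\theta_{j+1})$ with $j\leq i$, it follows from $\mu\tau_j\leq(\theta_i+\hat\theta_i)\theta_j/\theta_i\leq w+\hat\theta_i$. For $w\leq-\theta$, it suffices to show that
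$$\theta_{j+1}\leq\hat\theta_i+\mu\tau_j\quad\text{for all }1\leq j\leq k.$$

- If $j\geq\ell$, then $\mu\tau_j\geq1.95\,\theta_j\geq\theta_{j+1}$.
- If $i\leq j<\ell$, we use induction on $j$. Equality holds for $j=i$. In each step, the left side grows by a factor of at most $3$. The right side grows by a factor of at least $3$ because $\mu\tau_j\geq2\hat\theta_i$.
- If $j<\min\{i,\ell\}$ and $j+1\in\{i,\ell\}$, then $\mu\tau_j=\mu\tau_{j+1}/4\geq\theta_{j+1}/4$ and $\hat\theta_i\geq0.95\,\theta_{j+1}$.
- If $j+1<\min\{i,\ell\}$, then $\theta_{j+1}\leq\theta_i/2.9\leq\hat\theta_i$. ∎

*Proof of the upper bound in Theorem 4.* We show that, for a sufficiently small absolute constant $\eta$, every $\tau$-ML rule with $\tau$ as in Lemma 3 has a metric distortion of at most $3+O(\theta)$. All implied constants are absolute; in particular, they do not depend on $\eta$ or $\theta$. This suffices: for large $k$ we take $\theta=3^{c_\eta-k}$ and the quotas $(1+\theta_i)/2$, and for the remaining $k$ we use that $D_k\leq4$.

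Fix a profile, a lottery $p$ that is maximal for $(\tau(w_{xy}))$, a consistent metric, and an alternative $x^*$. Using the notation of Section 3, we define
$$a=P-1,\qquad\gamma=\sum_zp(z)\big(1-t(z)\big)=\int_0^1p(I_s)\,ds,\qquad E=-\int_0^1\sum_{z\in J_s}p(z)H_z(s)\,ds.$$
Then $L=1-\gamma+E$. As $\tau$ is monotone, (3) holds at each level with $K_z=\tau(H_z(s))$. Since $|\tau(w)-w|\leq\eta$, we get $\sum_{z\in A}p(z)H_z(s)\geq-\eta\,p(A)$ for $A\in\{I_s,J_s\}$. Averaging Claim (2) of Proposition 1 over $z\sim p$ hence shows that
$$E\leq\eta\qquad\text{and}\qquad a\geq-E-\eta\gamma.\tag{7}$$
In particular, $P\geq\frac12$. By Claim (1) of Proposition 1, it suffices to prove that $L-P=E-(a+\gamma)\leq O(\theta)$.

Let $\omega=\max\{a,\gamma,4\theta\}$. We will show that
$$E\leq\max\{a+\gamma,\ \omega/4\}+O(\theta).\tag{8}$$
This is what we need if $a+\gamma\geq\omega/4$. Otherwise $a<\omega$, so $\omega\leq\gamma+4\theta$ and $E\leq\gamma/4+O(\theta)$. Then (7) gives $E-(a+\gamma)\leq2E-\gamma/2\leq O(\theta)$.

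If $\omega\geq4\eta$, then (8) follows from (7). We may thus assume that $\omega$ is smaller than any given absolute constant. We will repeatedly use that, by Lemma 3,
$$\tau(w)\leq w\leq\theta+(2\tau(w))^{3/4}\quad\text{for all }w\in[0,1].\tag{9}$$

**Step 1: Bounding margins by distances.** For $\delta\in(0,1]$, let $r(\delta)=\frac2n|\{v:\rho_v\geq\delta\}|-1$. This function is non-increasing and $\int_0^1r=a$. If $t(x)-t(y)\geq\delta$, every voter who prefers $x$ to $y$ has $\rho_v\geq\delta$, so $w_{xy}\leq r(\delta)$. Let $S=\int_0^1r^+=a+\int_0^1r^-$. Since $\delta r(\delta)\leq S$,
$$w_{xy}\leq\frac S{t(x)-t(y)}\quad\text{whenever }t(x)>t(y).\tag{10}$$
For $\delta\in(0,1)$, all $j\in J_\delta$ satisfy $w_{jx^*}\leq r(\delta)$. So (1) implies
$$p(J_\delta)\,\tau(r^-(\delta))\leq\sum_{z\in I_\delta}p(z)w_{zx^*}^+.\tag{11}$$
The right-hand side is at most $p(I_\delta)$, and $\tau\leq1$, so $\tau(r^-(\delta))\leq2p(I_\delta)$. By (9) and Jensen's inequality, $\int_0^1r^-\leq\theta+(4\gamma)^{3/4}$. Hence $S=O(\omega^{3/4})$.

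Finally, the alternatives with $t(z)\leq\frac12$ have total probability at most $2\gamma$. Applying (10) to the others shows that
$$\sum_{z\in A}p(z)w_{zx^*}^+\leq2\gamma+2S\,p(A)\quad\text{for all }A\subseteq X.\tag{12}$$

**Step 2: Choosing a level.** Let $\kappa=\omega^{1/3}$ and $U=J_{1-\kappa}$. By Markov's inequality, $1-p(U)\leq\gamma/\kappa\leq\omega^{2/3}$. By (10), every alternative $z$ satisfies
$$\int_0^{t(z)}H_z(s)^+\,ds\leq\int_0^1\min\{1,S/\delta\}\,d\delta=O\big(\omega^{3/4}\log(1/\omega)\big).$$
We sum this over the alternatives with $t(z)\leq\frac12$, weighted by $p$, and average over $s\in[0,\kappa]$. This yields a level $s^*\leq\kappa$ with
$$\sum_{z:\ s^*<t(z)\leq1/2}p(z)H_z(s^*)^+=O\big(\omega^{17/12}\log(1/\omega)\big).$$
Write $J=J_{s^*}$ and $h_z=H_z(s^*)$. If $\frac12<t(z)\leq1-\kappa$, then $h_z\leq3S$ by (10), and these alternatives have total probability at most $\omega^{2/3}$. Since $\frac34+\frac23=\frac{17}{12}>\frac75$, we conclude that $\sum_{z\in J\setminus U}p(z)h_z^+=O(\omega^{7/5})$.

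Let $h'_z=h_z$ for $z\in U$ and $h'_z=\min\{h_z,0\}$ for $z\in J\setminus U$. By (3) at level $s^*$,
$$\sum_{z\in J}p(z)\tau(h'_z)\geq-O(\omega^{7/5}).\tag{13}$$
Moreover, $h_z\leq r(1-2\kappa)\leq S/(1-2\kappa)$ for all $z\in U$.

**Step 3: A sharper bound on $S$.** We split $\int_0^1r^-$ into three parts.

- Let $\delta\leq1-2\kappa$. By (13), $p(U)\,\tau(r^-(1-2\kappa))=O(\omega^{7/5})$. As $r^-$ is non-decreasing and $p(U)\geq\frac12$, (9) gives $r^-(\delta)\leq\theta+O(\omega^{21/20})$.
- Let $\delta>1-2\kappa$ and $p(J_\delta)\geq\frac12$. By (9), (11), and (12), we have $r^-(\delta)\leq\theta+O\big(\omega^{3/4}+(S\,p(I_\delta))^{3/4}\big)$. By Jensen's inequality, these $\delta$ contribute $O\big(\theta+\kappa\omega^{3/4}+(S\gamma)^{3/4}\big)=O(\theta+\omega^{13/12})$.
- Let $p(J_\delta)<\frac12$. These $\delta$ form a set of measure at most $2\gamma$. If $p(J_\delta)\leq\omega^{1/4}$, then $r^-(\delta)\leq1\leq p(I_\delta)+\omega^{1/4}$. Otherwise, (11) and (12) give $\tau(r^-(\delta))=O(\omega^{1/2})$, so $r^-(\delta)\leq\frac12<p(I_\delta)$ by (9). These $\delta$ thus contribute at most $\gamma+2\omega^{5/4}$.

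In total, $S\leq a+\gamma+O(\theta+\omega^{21/20})$. In particular, $S=O(\omega)$.

**Step 4: Bounding $E$.** Let $u=\max\{S/(1-2\kappa),\ \omega/4\}$. Then $u=O(\omega)$ and $\theta\leq u\leq\bar u$. By Step 3,
$$u\leq\max\{a+\gamma,\ \omega/4\}+O(\theta+\omega^{21/20}).$$
Since $h'_z\leq u$ for all $z\in J$, we can apply Claim (3) of Lemma 3, with $\mu=O(\omega^{-1/3})$. Together with (13), it yields
$$-\sum_{z\in J}p(z)h'_z\leq\hat u+\theta+O(\omega^{16/15}).$$
For $s^*\leq s<t(z)$, we have $H_z(s)\geq h_z\geq h'_z$. Furthermore, $h'_z>0$ implies $t(z)-s^*\geq1-2\kappa$. The levels $s\geq s^*$ therefore contribute to $E$ at most
$$-\sum_{z\in J}p(z)\big(t(z)-s^*\big)h'_z\leq-\sum_{z\in J}p(z)h'_z+2\kappa u\leq\hat u+\theta+O(\omega^{16/15}).$$

For the levels $s<s^*$, we use that $-H_z(s)\leq w_{zx^*}^-$ for $z\in J_s$. By (1) and (12), $\sum_zp(z)\tau(w_{zx^*}^-)\leq2\gamma+2S=O(\omega)$. By (9) and Jensen's inequality, these levels contribute at most $\kappa\big(\theta+O(\omega^{3/4})\big)=O(\theta+\omega^{13/12})$.

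Adding both parts and recalling that $\hat u=u-u^{26/25}$, we obtain
$$E\leq\max\{a+\gamma,\ \omega/4\}-(\omega/4)^{26/25}+O(\omega^{21/20})+O(\theta).$$
Because $\frac{26}{25}<\frac{21}{20}$ and $\omega<4\eta$, the second term outweighs the third when $\eta$ is small enough. This proves (8) and hence the theorem. ∎
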